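# Causal discovery in variances with serially dependent noise: a sharp persistence threshold for identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal scale-mixture model, log-volatilities follow a structural vector autoregression (SVAR) and are observed through additive noise. The known identifiability theorem requires temporally independent noise, finite variances, a known order and an invertible last lag matrix. We relax all four requirements. Consider a stable SVAR with acyclic contemporaneous effects and independent shocks having a logarithmic moment. Let the noise be stationary, independent of the shocks and of unknown law, with serial dependence $O(\rho^N)$ at lag $N$, where $0<\rho<1$. We prove that all coefficients are identified if every shock is non-Gaussian and no shock has an impulse response of order $O(\rho^N)$. For shocks with finite means, this condition is also necessary for identification under all such noises and against competing models of any order. For i.i.d. noise and non-Gaussian shocks we give a second necessary and sufficient condition. Finally, for finitely dependent noise and non-Gaussian shocks with non-terminating responses, we construct an estimator that is strongly consistent on compact parameter sets, given upper bounds on the order and the range of dependence.

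## 1 Introduction

Time series can influence one another through their variances. A turbulent day in one market, for instance, may raise the volatility of another without predicting the sign of its return. Chen, Zhang and Chan [1] modelled such effects by an SVAR for latent log-volatilities, and proved that non-Gaussian shocks make the contemporaneous and lagged effects identifiable.

Two of their assumptions are particularly restrictive. The last lag matrix must be invertible, so every variable must act directly at the longest lag. The noise must be temporally independent, so all serial dependence is attributed to the causal system. Overlapping measurement windows, interpolation of missing values and short-lived common disturbances can all violate the second assumption.

In this paper we determine what can replace these assumptions. Throughout, the SVAR is stable and contemporaneously acyclic, its shocks are independent with a logarithmic moment, and the noise is stationary and independent of the shocks. There are three contributions.

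First, the coefficients are identifiable if every shock is non-Gaussian and its effect outlasts the exponentially decaying dependence of the noise (Theorem 3.1). The noise may be nonlinear, heavy-tailed and dependent across components. For shocks with finite means, the condition is necessary if identification is to hold for every noise in the class and with unknown order.

Second, for i.i.d. noise and non-Gaussian shocks, the setting of [1], we find the exact replacement for the rank assumption (Theorem 3.2).

Third, for finitely dependent noise and non-Gaussian shocks with non-terminating responses, we give a consistent estimator (Theorem 4.1). It requires a compact parameter set and upper bounds on the order and the range of dependence.

## 2 Related work

Without observation noise, independence and non-Gaussianity identify acyclic linear models [2] and SVARs [3]. We borrow from [2] the use of acyclicity to remove permutation and scaling ambiguities.

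The closest results are [1] and the state-space theorem of Zhang and Hyvärinen [4] on which it builds. Both begin by separating signal from noise through autocovariances, which is where whiteness, finite variances and the rank condition enter. The theorem in [4] also allows a mixing matrix and one Gaussian shock. Our Lemma 3.1 extends to mixing matrices. We do not treat Gaussian shocks under i.i.d. noise, and we show that even one cannot be allowed when the noise is serially dependent and the order is unknown.

Gassiat, Le Corff and Lehéricy [5] and Hälvä et al. [6] remove noise of unknown law from much more general signals. They require independent blocks of noise and light signal tails, and [6] also excludes Gaussian components of the signal. Comparing the joint characteristic function of two blocks with its marginals, so that the noise cancels, is an idea from this literature that goes back to Kotlarski [7].

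Some structured forms of serially dependent noise have been treated. Higher-order cumulants are blind to coloured Gaussian noise [8]. Geiger et al. [9] identify lagged effects in a first-order autoregression with hidden components, assuming independent non-Gaussian innovations, rank conditions, and no more hidden than observed series. Like them, we filter the data so that only finitely many shocks remain. We then isolate one shock by the finite differences used in the proof of the Darmois–Skitovich theorem [10].

Our noise has no such structure, and it need not cancel at any finite lag. The new step is to isolate a shock with an error that is uniform in the lag, and to compare this error with the shock's impulse response. To our knowledge, the resulting threshold has not appeared before.

## 3 Causal scale-mixture model with serially dependent noise

Let $z_t=u_t\odot\sigma_t\in\mathbb R^m$, where $\odot$ is the entrywise product, $\sigma_{it}>0$ and $u_{it}\ne0$. Put $x_t=\log|z_t|$, $y_t=\log\sigma_t$ and $\eta_t=\log|u_t|$. The model of [1] is

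$$x_t=y_t+\eta_t,\qquad y_t=A_0y_t+\sum_{\tau=1}^LB_\tau y_{t-\tau}+\epsilon_t,\qquad t\in\mathbb Z. \tag{1}$$

Write $\Phi(\zeta)=I-A_0-\sum_\tau B_\tau\zeta^\tau$ and $A=(I-A_0)^{-1}$. A *model* is a triple $(\Phi,\epsilon,\eta)$ satisfying two assumptions.

$\mathcal A_1$ The shocks $\epsilon_{jt}$ are mutually independent. Each has a non-degenerate law depending only on $j$, with $\mathbb E\log(1+|\epsilon_{jt}|)<\infty$. The process $\eta$ is strictly stationary and independent of $\epsilon$.

$\mathcal A_2$ The matrix $A_0$ is acyclic, that is, strictly lower triangular in some ordering of the variables. Also $\det\Phi(\zeta)\ne0$ for $|\zeta|\le1$.

The order $L$, the ranks of the $B_\tau$ and the scales of the shocks are unrestricted. Two models are *equivalent* if they give the process $x$ the same law.

The $j$th column $\psi_j(\zeta)=\sum_{k\ge0}\psi_{j,k}\zeta^k$ of $\Psi=\Phi^{-1}$ is the impulse response to shock $j$. With $S$ the backshift operator, we take the stationary solution $y=\sum_j\psi_j(S)\epsilon_j$, which converges absolutely almost surely. We write $\kappa_j$ for the continuous logarithm of the characteristic function of $\epsilon_{jt}$ near $0$, with $\kappa_j(0)=0$.

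We measure the serial dependence of the noise by

$$\omega_\eta(n,N)=\sup_{\|\theta\|\le1,\ \|\vartheta\|\le1}\Big|\operatorname{Cov}\Big(e^{\mathrm i\sum_{t=-n}^0\theta_t^\top\eta_t},\ e^{\mathrm i\vartheta^\top\eta_N}\Big)\Big|,$$

where $\operatorname{Cov}(X,Y)=\mathbb EXY-\mathbb EX\,\mathbb EY$. For $0<\rho<1$, let $\mathcal N_\rho$ be the class of stationary processes with $\omega_\eta(n,N)=O(\rho^N)$ as $N\to\infty$ for each fixed $n$. The coefficient $\omega$ is subadditive over independent sums, so $\mathcal N_\rho$ is closed under such sums. It contains the following processes.

- Every $q$-dependent process, meaning that $(\eta_t)_{t\le0}$ and $(\eta_t)_{t>q}$ are independent. A process that is $q$-dependent for some $q$ is called *finitely dependent*.
- Every process with strong mixing coefficients $\alpha(N)=O(\rho^N)$. The covariance inequality for bounded variables gives $\omega_\eta(n,N)\le16\alpha(N)$.
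- Every process $\sum_{k\ge0}G_k\xi_{t-k}$ with $\xi$ i.i.d. and integrable and $\|G_k\|=O(\rho^k)$. Dropping the terms $k\ge N$ from $\eta_N$ makes it independent of the past, so $\omega_\eta(n,N)\le2\,\mathbb E\|\xi_0\|\sum_{k\ge N}\|G_k\|$.

Let $\mathcal N_\rho^G\supset\mathcal N_\rho$ consist of the processes distributed as $\nu+\gamma$, where $\nu\in\mathcal N_\rho$ and $\gamma$ is an independent stationary Gaussian process. The process $\gamma$ may be zero or may have long memory.

We call shock $j$ **$\rho$-persistent** if

$$\limsup_{k\to\infty}\rho^{-k}\|\psi_{j,k}\|=\infty .$$

This holds whenever $\psi_j$ has a pole in $|\zeta|<1/\rho$. The first result concerns one shock and places no further condition on the others.

**Lemma 3.1** *Let $(\Phi,\epsilon,\eta)$ and $(\tilde\Phi,\tilde\epsilon,\tilde\eta)$ be equivalent models, and let $\epsilon_j$ be non-Gaussian. Suppose that either*

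*(i) $\eta,\tilde\eta\in\mathcal N_\rho^G$ and shock $j$ is $\rho$-persistent, or*

*(ii) $\eta$ and $\tilde\eta$ are i.i.d. over time and $\psi_j$ is not constant.*

*Then $\tilde\psi_{j'}=c\,\psi_j$ for some index $j'$ and constant $c\ne0$, and $\kappa_j(a)-\tilde\kappa_{j'}(ca)$ is a polynomial near $0$.*

The proof uses only that the responses in each model are rational, have no poles in the closed unit disc, are nonzero at $0$ and are pairwise non-proportional. It therefore also applies to the responses $H\psi_j$ in $x_t=Hy_t+\eta_t$ when $H$ has full column rank.

We say that $(\Phi,\epsilon)$ is **identifiable in a noise class $\mathcal C$** if, for every $\eta\in\mathcal C$, every model equivalent to $(\Phi,\epsilon,\eta)$ with noise in $\mathcal C$ has $\tilde\Phi=\Phi$. The competing model may have any order, and its shocks need not be persistent or non-Gaussian.

**Theorem 3.1** *Assume $\mathcal A_1$ and $\mathcal A_2$, let $0<\rho<1$, and consider the condition*

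$$(\mathrm P_\rho)\qquad\text{every shock is non-Gaussian and $\rho$-persistent.}$$

*(a) If $(\mathrm P_\rho)$ holds, then $(\Phi,\epsilon)$ is identifiable in $\mathcal N_\rho^G$. Moreover, for equivalent models with noises in $\mathcal N_\rho^G$ there are real $\mu_j,v_j$ such that*

$$\kappa_j(a)-\tilde\kappa_j(a)=\mathrm i\mu_ja-v_ja^2/2\quad\text{near }0,$$

*and $v_j=0$ if both noises lie in $\mathcal N_\rho$.*

*(b) Suppose that the shocks have finite means and $(\mathrm P_\rho)$ fails. For every $\eta^0\in\mathcal N_\rho$ there is an independent $\eta^1\in\mathcal N_\rho$, with $\mathbb E\|\eta^1_t\|$ arbitrarily small, such that $(\Phi,\epsilon,\eta^0+\eta^1)$ is equivalent to a model with noise in $\mathcal N_\rho$ and $\tilde\Phi\ne\Phi$.*

*Hence, for shocks with finite means, $(\mathrm P_\rho)$ is necessary and sufficient for identifiability in either $\mathcal N_\rho$ or $\mathcal N_\rho^G$.*

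Part (b) does not say that identification fails for every noise law. It says that an arbitrarily small perturbation of any noise law makes it fail.

For finitely dependent noise, persistence has a graphical meaning. Fix a pattern of free coefficients in $A_0,B_1,\dots,B_L$, acyclic in $A_0$, and set the others to zero. Its *summary graph* has an edge $j\to i$ when entry $(i,j)$ of some matrix is free. Self-loops count as cycles.

**Corollary 3.1** *Assume $\mathcal A_1$ and $\mathcal A_2$. If all shocks are non-Gaussian and no $\psi_j$ is a polynomial, then $(\Phi,\epsilon)$ is identifiable in the class of finitely dependent noises. If the shocks and noise have finite variances, the shock variances and all autocovariances of $\eta$ are identified too. The condition that no $\psi_j$ is a polynomial holds*

*(i) whenever $L\ge1$ and $B_L$ is invertible;*

*(ii) for almost all stable coefficients with a given pattern, if and only if every node of the summary graph lies on a directed cycle or has a directed path to one.*

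Case (i), with i.i.d. noise, finite variances and known $L$, gives the parameter identification in Theorem 3.1 of [1]. That theorem also states $\tilde y_t=y_t$, which we do not claim. Two copies of $(y,\eta)$ drawn conditionally independently given $x$ decompose the same observations, and they differ unless $y$ is a function of $x$. The statement about $\kappa_j$ in Theorem 3.1(a) is the distributional counterpart.

Under i.i.d. noise even terminating responses can be identified. Call shock $j$ *static* if $\psi_j$ is constant. Since $\Phi\psi_j=e_j$, the $j$th unit vector, this means $B_\tau Ae_j=0$ for all $\tau$. A vector $v$ is a *substitute* for a static shock $j$ if

1. $v$ is not a multiple of $Ae_j$;
2. $e_j^\top B_\tau v=0$ for all $\tau$;
3. the matrix $A$ with column $j$ replaced by $v$ becomes lower triangular with nonzero diagonal after separate permutations of its rows and columns.

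For each pair of permutations these are linear equations and non-vanishing conditions on $v$, so the existence of a substitute can be decided by linear algebra.

**Theorem 3.2** *Assume $\mathcal A_1$ and $\mathcal A_2$, and require all shocks to be non-Gaussian in both the true and the competing models. Then $(\Phi,\epsilon)$ is identifiable in the class of i.i.d. noises if and only if no static shock has a substitute. In particular, it is identifiable if there is no static shock, and it is not identifiable if there are two or more.*

All proofs are in the appendix.

## 4 Parameter learning and causal discovery under finitely dependent noise

The algorithm of [1] makes two further assumptions: correlated noise components follow a Gaussian factor model, and the shocks are all super-Gaussian or all sub-Gaussian. The estimator below needs neither. In this section $\eta$ is $q$-dependent and the order is at most $L$, for known bounds $q\ge0$ and $L\ge1$.

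### 4.1 A contrast function

Let $\mathcal P$ be the set of matrix polynomials $F$ of degree at most $L$ with $I-F(0)$ acyclic. For $F\in\mathcal P$, form the residuals $w=F(S)x$. With $D=mL$, define

$$\chi_F(\theta,\vartheta)=\mathbb E\exp\Big(\mathrm i\sum_{s=-3D}^0\theta_s^\top w_s+\mathrm i\sum_{N=q+1}^{q+L}\vartheta_N^\top x_N\Big).$$

The vector $\theta$ has $M=m(3D+1)$ scalar coordinates. Let $\theta^{(c)}$ retain coordinate $c$ and set the others to zero.

At $F=\Phi$ the residuals are dependent, because they contain noise. However, each is linked to the future block only through its own shock. We measure departures from this property by

$$J(F)=\int_{\|\theta\|,\|\vartheta\|\le1}\Big|\chi_F(\theta,\vartheta)\,\chi_F(0,\vartheta)^{M-1}\prod_c\chi_F(\theta^{(c)},0)-\chi_F(\theta,0)\prod_c\chi_F(\theta^{(c)},\vartheta)\Big|^2d\theta\,d\vartheta. \tag{2}$$

Characteristic-function contrasts are familiar in independent component analysis [11], where they measure dependence among the recovered components themselves.

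### 4.2 Estimation of $A_0$ and $B_\tau$

**Algorithm 1** Causal discovery in variances under $q$-dependent noise

1. Transform the sample $z_1,\dots,z_n$ to $x_t=\log|z_t|$.
2. Define $J_n$ by (2), replacing each expectation by its average over all time shifts for which the block $(x_{-3D-L},\dots,x_{q+L})$ lies in the sample.
3. Let $\hat\Phi_n$ be a global minimizer of $J_n$ over a compact set $\Theta\subset\mathcal P$.
4. Read $\hat A_0$ and the $\hat B_\tau$ from the coefficients of $\hat\Phi_n$.

**Theorem 4.1** *Assume $\mathcal A_1$ and $\mathcal A_2$, with $q$-dependent noise and order at most $L$. Suppose that all shocks are non-Gaussian and no $\psi_j$ is a polynomial. Then $\Phi$ is the only zero of $J$ in $\mathcal P$. If $\Theta$ is compact and contains $\Phi$, then $\hat\Phi_n\to\Phi$ almost surely.*

We make no claim about convergence rates or the cost of the minimization.

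## 5 Examples

The following examples are analytical. All shocks are non-Gaussian with finite means.

### 5.1 One lagged coefficient identifies a whole chain

Take a contemporaneous chain $1\to2\to\dots\to m$, $m\ge2$, with nonzero coefficients $\alpha_2,\dots,\alpha_m$. Let the only lagged term be $b\,y_{m,t-1}$ in the last equation, with $0<|b|<1$. Then $B_1$ has rank one, so [1] does not apply.

For $k\ge1$ we have $\psi_{j,k}=\alpha_{j+1}\cdots\alpha_m b^ke_m$. By Theorem 3.1, the whole system is identifiable in $\mathcal N_\rho^G$ exactly when $|b|>\rho$.

### 5.2 A causal direction reverses at the threshold

Let $\alpha\ne0$, $|a|<1$, $|b|<1$ and

$$y_{1t}=ay_{1,t-1}+\epsilon_{1t},\qquad y_{2t}=\alpha y_{1t}+by_{2,t-1}+\epsilon_{2t}.$$

If $|b|>\rho$, both responses have a pole at $1/b$, and the system is identifiable in $\mathcal N_\rho^G$.

If $|b|\le\rho$, let $\xi$ be an independent copy of $\epsilon_2$ and take $\eta_t=\xi_te_1$. The same $x$ is produced by

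$$\tilde y_{2t}=(a+b)\tilde y_{2,t-1}-ab\,\tilde y_{2,t-2}+\alpha\epsilon_{1t},\qquad \tilde y_{1t}=\alpha^{-1}(\tilde y_{2t}-b\,\tilde y_{2,t-1})+\xi_t,$$

with noise $\tilde\eta_t=\sum_{k\ge0}b^k\epsilon_{2,t-k}\,e_2$, which lies in $\mathcal N_\rho$. The contemporaneous arrow now points from 2 to 1.

### 5.3 One static shock

Keep the first equation of Section 5.2, with $a\ne0$, and let $y_{2t}=\alpha y_{1t}+\beta y_{1,t-1}+\epsilon_{2t}$ with $\alpha\ne0$. Only shock 2 is static. A substitute must satisfy $v_1\ne0$ and $\beta v_1=0$, and $v=e_1$ is a substitute when $\beta=0$. In the setting of Theorem 3.2, the system is therefore identifiable exactly when $\beta\ne0$.

## 6 Conclusion

Under $\mathcal A_1$ and $\mathcal A_2$, with integrable shocks and unknown order, the causal scale-mixture model is identifiable in $\mathcal N_\rho$ exactly when every shock is non-Gaussian and $\rho$-persistent. We also obtained an exact criterion for i.i.d. noise with non-Gaussian shocks, and a consistent estimator under the conditions of Theorem 4.1. All results assume that noise and shocks are independent. Dependence between them, and estimation under noise of infinite range, remain open.

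## Appendix

### A Preliminaries

We use two classical theorems.

- **Marcinkiewicz** (see [10]). A characteristic function that equals the exponential of a polynomial near $0$ is that of a Gaussian or degenerate law.
- **Fejér–Riesz.** A real Laurent polynomial that is strictly positive on the unit circle equals $p(\zeta)p(1/\zeta)$ for a real polynomial $p$ with no zeros in $|\zeta|\le1$.

Fix an integer $D\ge0$, and put $\mathcal W=\{-2D,\dots,0\}$ and $\mathcal T=\{-3D,\dots,0\}$. Let $p=\sum_kp_k\zeta^k$ be a vector polynomial of degree at most $D$, with $p_k=0$ for $k\notin\{0,\dots,D\}$. Define linear forms in $\lambda=(\lambda_t)_{t\in\mathcal W}$ by

$$\langle p,s\rangle(\lambda)=\sum_{t\in\mathcal W}\lambda_t^\top p_{t-s}.$$

For every scalar sequence $\xi$,

$$\sum_{t\in\mathcal W}\lambda_t^\top(p(S)\xi)_t=\sum_{s\in\mathcal T}\langle p,s\rangle(\lambda)\,\xi_s. \tag{3}$$

**Lemma A.1** *Let $p,p'$ have degree at most $D$, with $p_0\ne0$ and either $p'=0$ or $p'_0\ne0$. If $\langle p,-D\rangle=\langle p',s\rangle$, then $s=-D$ and $p'=p$.*

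*Proof.* The coefficient of $\lambda_{-D}$ gives $p'_{-D-s}=p_0\ne0$, so $-2D\le s\le-D$. Thus $s\in\mathcal W$, and the coefficient of $\lambda_s$ on the right is $p'_0\ne0$. On the left it is zero unless $s=-D$. Comparing the remaining coefficients gives $p'=p$. ∎

Write $\Delta_tf(a)=f(a+t)-f(a)$.

**Lemma A.2** *Let $a_*$ be a nonzero linear form and $\ell_1,\dots,\ell_k$ linear maps on a Euclidean space. Suppose that for each $l$, $a_*$ is not a linear combination of the coordinates of $\ell_l$. For every $r>0$ there is $\delta>0$, depending only on $r$ and these maps, with the following property. If $g_0$ is affine, $f,g_1,\dots,g_k$ are any functions, and*

$$\Big|f(a_*(\lambda))+\sum_{l=1}^kg_l(\ell_l(\lambda))+g_0(\lambda)\Big|\le E\qquad(\|\lambda\|\le r),$$

*then $|\Delta_{t_1}\cdots\Delta_{t_{k+2}}f(a)|\le2^{k+2}E$ whenever $|a|,|t_1|,\dots,|t_{k+2}|\le\delta$.*

*Proof.* By hypothesis there are vectors $h_l$ with $\ell_l(h_l)=0$ and $a_*(h_l)=1$ for $1\le l\le k$. Choose also $h_0=h_{k+1}=h_{k+2}$ with $a_*(h_0)=1$, and put $\delta=r/\sum_{l=0}^{k+2}\|h_l\|$. At $\lambda=ah_0$, take successive differences with steps $t_lh_l$. These operators commute. The $l$th annihilates $g_l\circ\ell_l$, and the last two annihilate $g_0$. ∎

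**Lemma A.3** (Fréchet) *If $f$ is continuous near $0$ and $\Delta_{t_1}\cdots\Delta_{t_k}f(a)=0$ for all small $a,t_1,\dots,t_k$, then $f$ is a polynomial near $0$.*

*Proof.* Sufficiently fine mollifications of $f$ satisfy the same identity on a fixed smaller interval. Their $k$th derivatives vanish there, so they are polynomials of degree less than $k$. So is their uniform limit $f$. ∎

**Lemma A.4** (as in [2]) *Let $\Phi,F$ be matrix polynomials with $I-\Phi(0)$ and $I-F(0)$ acyclic. If every column of $\Phi^{-1}$ is a constant multiple of a column of $F^{-1}$, then $F=\Phi$.*

*Proof.* The columns of $A=\Phi(0)^{-1}$ are independent, so the matching is a bijection. Thus $F^{-1}e_i=c_i\Phi^{-1}e_{\pi(i)}$ for a permutation $\pi$. Order the variables so that $A$ is unit lower triangular. Acyclicity gives $F(0)^{-1}$ a unit diagonal, so $c_iA_{i,\pi(i)}=1$. Hence $\pi(i)\le i$ for all $i$, which forces $\pi=\mathrm{id}$ and $c_i=1$. ∎

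Finally, for real random variables $U,V$ put

$$R[U,V]=\frac{\mathbb Ee^{\mathrm i(U+V)}}{\mathbb Ee^{\mathrm iU}\,\mathbb Ee^{\mathrm iV}}$$

whenever the denominator is nonzero. This ratio equals $1$ when $U,V$ are independent, and it is multiplicative over sums of independent pairs. For small $a,b$ we have $R[a\epsilon_{is},b\epsilon_{is}]=\exp Q_i(a,b)$, where

$$Q_i(a,b)=\kappa_i(a+b)-\kappa_i(a)-\kappa_i(b).$$

### B Proof of Lemma 3.1

**Step 1: reduction to finitely many shocks.** Let $d=\det\Phi\cdot\det\tilde\Phi$, so that $d(0)=1$. The vectors $p_i=d\psi_i$ and $\tilde p_i=d\tilde\psi_i$ are polynomials with nonzero constant terms. Let $D$ bound their degrees and that of $d$. Put

$$U(\lambda)=\sum_{t\in\mathcal W}\lambda_t^\top(d(S)x)_t,\qquad a_{is}=\langle p_i,s\rangle,\qquad\tilde a_{is}=\langle\tilde p_i,s\rangle,\qquad a_*=a_{j,-D}.$$

By (3), the signal part of $U$ is $\sum_i\sum_{s\in\mathcal T}a_{is}(\lambda)\epsilon_{is}$, and similarly in the second model.

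By Lemma A.1, $a_*$ is not a multiple of any $a_{is}$ with $(i,s)\ne(j,-D)$. It is a multiple of $\tilde a_{is}$ only if $s=-D$ and $\tilde\psi_i=c\psi_j$ for some $c\ne0$. At most one index $i=j'$ has this property, since the columns of $\tilde\Psi(0)$ are independent. Define, near $0$,

$$f(a)=\begin{cases}\kappa_j(a)-\tilde\kappa_{j'}(ca)&\text{if $j'$ exists},\\ \kappa_j(a)&\text{otherwise.}\end{cases}$$

It suffices to prove that $f$ is a polynomial near $0$, because Marcinkiewicz's theorem then excludes the second alternative. Steps 2–4 do this in case (i), and Step 5 in case (ii).

**Step 2: interaction with a distant observation.** Let $V=\vartheta^\top x_N$ with $N\ge1$, and $b_{is}=\vartheta^\top\psi_{i,N-s}$. We have

$$|\mathbb Ee^{\mathrm i(U+V)}-1|\le\mathbb E|e^{\mathrm iU}-1|+\mathbb E|e^{\mathrm iV}-1|,$$

and the right side does not depend on $N$. So there is $r>0$, independent of $N$, such that $|\mathbb Ee^{\mathrm i(U+V)}|\ge1/2$ on the set $\|\lambda\|,\|\vartheta\|\le r$.

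Write $\eta=\nu+\gamma$. The pair $(U,V)$ is the sum of the following independent pairs:

- $(a_{is}\epsilon_{is},\,b_{is}\epsilon_{is})$ for $1\le i\le m$ and $s\in\mathcal T$;
- a pair $(0,V')$ containing all other shocks;
- the contributions $(U_\nu,V_\nu)$ and $(U_\gamma,V_\gamma)$ of the noise.

The responses are bounded. We can therefore reduce $r$, independently of $N$, so that all $a_{is}$, $b_{is}$ and $a_{is}+b_{is}$ lie in the domain of $\kappa_i$, and the coefficient vectors of $U_\nu$ and $V_\nu$ have norm at most $1$. Choose $r$ to work for both models.

Each factor of a characteristic function has modulus at least that of the product. Hence $|\mathbb Ee^{\mathrm iU_\nu}|$ and $|\mathbb Ee^{\mathrm iV_\nu}|$ are at least $1/2$, and

$$|R[U_\nu,V_\nu]-1|\le4\,\omega_\nu(3D,N)=O(\rho^N).$$

Also $R[U_\gamma,V_\gamma]=\exp(-\operatorname{Cov}(U_\gamma,V_\gamma))$, whose exponent is bilinear in $(\lambda,\vartheta)$.

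On the convex set $\|\lambda\|,\|\vartheta\|\le r$, the function $R[U,V]$ has a unique continuous logarithm vanishing at the origin. It depends only on the law of $x$. Computing it in both models gives, for large $N$,

$$\sum_{i,\,s\in\mathcal T}Q_i(a_{is}(\lambda),b_{is})-\sum_{i,\,s\in\mathcal T}\tilde Q_i(\tilde a_{is}(\lambda),\tilde b_{is})=\lambda^\top\Gamma_N\vartheta+O(\rho^N), \tag{4}$$

uniformly on that set. Here $\Gamma_N$ is a matrix, equal to zero when neither noise has a Gaussian part $\gamma$.

**Step 3: isolation of shock $j$.** By persistence and stability there is a sequence of values $N\to\infty$ along which

$$b_N:=r\|\psi_{j,N+D}\|>0,\qquad b_N\to0,\qquad\rho^N/b_N\to0 .$$

For these $N$ take $\vartheta=r\psi_{j,N+D}/\|\psi_{j,N+D}\|$, so that $b_{j,-D}=b_N$. If $j'$ exists, then $\tilde a_{j',-D}=ca_*$ and $\tilde b_{j',-D}=cb_N$. The term $(j,-D)$ of (4), together with the term $(j',-D)$ of the second sum if present, therefore equals

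$$f(a_*(\lambda)+b_N)-f(a_*(\lambda))-f(b_N).$$

Every other term on the left depends on $\lambda$ through one linear form of which $a_*$ is not a multiple. There are finitely many such terms, say $k$, and their forms do not depend on $N$. Lemma A.2 gives $\delta>0$ and $C<\infty$, independent of $N$, such that for $|t_1|,\dots,|t_{k+2}|\le\delta$ the continuous function $g=\Delta_{t_1}\cdots\Delta_{t_{k+2}}f$ satisfies

$$|g(a+b_N)-g(a)|\le C\rho^N\qquad(|a|\le\delta). \tag{5}$$

**Step 4: comparison of the two rates.** Let $-\delta\le a<a'\le\delta$ and $n_N=\lfloor(a'-a)/b_N\rfloor$. Adding $n_N$ instances of (5) gives

$$|g(a+n_Nb_N)-g(a)|\le2\delta C\rho^N/b_N\longrightarrow0 .$$

Since $a+n_Nb_N\to a'$, continuity gives $g(a')=g(a)$. Thus all small differences of $f$ of order $k+3$ vanish, and Lemma A.3 proves case (i).

**Step 5: i.i.d. noise.** Let $\theta_s(\lambda)\in\mathbb R^m$ have coordinates $\langle de_l,s\rangle(\lambda)$, $l=1,\dots,m$, and let $\kappa_\eta$ be the log characteristic function of $\eta_0$. For small $\lambda$,

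$$\log\mathbb Ee^{\mathrm iU(\lambda)}=\sum_{i,\,s\in\mathcal T}\kappa_i(a_{is}(\lambda))+\sum_{s\in\mathcal T}\kappa_\eta(\theta_s(\lambda)),$$

and likewise in the second model. A linear combination of the coordinates of $\theta_s$ has the form $\langle dv,s\rangle$ for a constant vector $v$. By Lemma A.1 it equals $a_*$ only if $\psi_j=v$, which is excluded in case (ii). Subtract the two expressions and apply Lemma A.2 with $E=0$. Lemma A.3 then shows that $f$ is a polynomial near $0$. ∎

### C Proof of Theorem 3.1

**Part (a).** By Lemma 3.1, every column of $\Psi$ is a multiple of a column of $\tilde\Psi$. Lemma A.4 gives $\tilde\Phi=\Phi$. Then $j'=j$ and $c=1$ in Lemma 3.1, so $f=\kappa_j-\tilde\kappa_j$ is a polynomial near $0$.

Repeat Step 2 with $U=a\,e_j^\top(\Phi(S)x)_0$, whose signal part is $a\epsilon_{j0}$ in the first model and $a\tilde\epsilon_{j0}$ in the second. Take $\vartheta$ of length $r$ in the direction of $\psi_{j,N}$, and put $b_N=r\|\psi_{j,N}\|$. For all small $a$,

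$$f(a+b_N)-f(a)-f(b_N)=a\,c_N+O(\rho^N),$$

where $c_N$ does not depend on $a$ and vanishes if there are no Gaussian parts.

Divide by $b_N$ along a sequence with $\rho^N/b_N\to0$. This gives $f'(a)-f'(0)=\lim a\,c_N/b_N$. So $f$ has degree at most two, and at most one if both noises lie in $\mathcal N_\rho$. The stated form follows from $f(0)=0$ and $f(-a)=\overline{f(a)}$.

**Part (b), when some shock $j$ is not persistent.** Here $\|\psi_{j,k}\|=O(\rho^k)$. Choose $0<c<\rho$ and obtain $\tilde\Phi\ne\Phi$ by multiplying row $j$ of $\Phi$ by $1-c\zeta$. Assumption $\mathcal A_2$ is preserved. The only response that changes is $\tilde\psi_j=\psi_j/(1-c\zeta)$. Its coefficients are $O(\rho^k)$, since $\sum_{l\le k}c^l\rho^{k-l}\le\rho^k/(1-c/\rho)$.

Let $\xi$ be a small nonzero multiple of an independent copy of $\epsilon_j$. Set $\tilde\epsilon_j=\xi$, keep the other shocks, and put

$$\eta^1=\tilde\psi_j(S)\xi,\qquad\tilde\eta=\eta^0+\psi_j(S)\epsilon_j .$$

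Both processes lie in $\mathcal N_\rho$, and $\mathbb E\|\eta_t^1\|$ is as small as we wish. Both models satisfy $\mathcal A_1$, and $y+\eta^0+\eta^1=\tilde y+\tilde\eta$.

**Part (b), when some persistent shock $j$ is Gaussian.** Let $d=\det\Phi$. It is nonconstant, because $d\psi_j$ is a polynomial and $\psi_j$ is not. For small $\beta>0$ we have $\beta|d(\zeta)d(1/\zeta)|\le1/2$ on $1\le|\zeta|\le1/\rho$. By the Fejér–Riesz theorem,

$$1-\beta\,d(\zeta)d(1/\zeta)=p(\zeta)p(1/\zeta)$$

for a real polynomial $p$ without zeros in $|\zeta|\le1$. By the choice of $\beta$ it has none in $|\zeta|\le1/\rho$. It is nonconstant, because the coefficient of $\zeta^{\deg d}$ on the left is nonzero.

Let $\xi$ be an independent centred copy of $\epsilon_j$, and put

$$\eta^1=\sqrt\beta\,(d\psi_j/p)(S)\,\xi .$$

The filter is analytic on a neighbourhood of $|\zeta|\le1/\rho$, so $\eta^1\in\mathcal N_\rho$. Its variance is $O(\beta)$, since $|p|^2\ge1/2$ on the unit circle. On that circle we also have

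$$1+\beta|d|^2/|p|^2=1/|p|^2 .$$

Hence the Gaussian processes $\psi_j(S)\epsilon_j+\eta^1$ and $(\psi_j/p)(S)\epsilon_j$ have the same spectral density matrix. Their laws agree up to a constant shift.

Obtain $\tilde\Phi\ne\Phi$ by multiplying row $j$ of $\Phi$ by $p/p(0)$. Set $\tilde\epsilon_j=\epsilon_j/p(0)$, keep the other shocks, and let $\tilde\eta$ be $\eta^0$ plus that shift. This model satisfies $\mathcal A_1$ and $\mathcal A_2$, has noise in $\mathcal N_\rho$, and is equivalent to $(\Phi,\epsilon,\eta^0+\eta^1)$. ∎

### D Proof of Corollary 3.1

A rational function that is not a polynomial has a pole. So $(\mathrm P_\rho)$ holds for small $\rho$, and every finitely dependent process lies in $\mathcal N_\rho$. Theorem 3.1(a) gives $\tilde\Phi=\Phi$ and $v_j=0$.

A variance is finite exactly when the characteristic function is twice differentiable at $0$. Under the finite-variance assumption, the two sets of shocks therefore have the same finite variances. Then $y$ and $\tilde y$ have the same autocovariances, and subtraction from those of $x$ identifies the autocovariances of the noise.

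(i) Suppose $\psi_j$ is a polynomial of degree $k$. The coefficient of $\zeta^{k+L}$ in $\Phi\psi_j=e_j$ gives $B_L\psi_{j,k}=0$, which is impossible for invertible $B_L$.

(ii) Entry $i$ of $\psi_{j,k}$ is the sum, over walks from $j$ to $i$ with total lag $k$, of the products of their coefficients. The sum is finite because $A_0$ is acyclic. If no cycle is reachable from $j$, only finitely many walks start at $j$, and $\psi_j$ is always a polynomial.

Otherwise a reachable cycle has positive total lag. For infinitely many $k$, some entry of $\psi_{j,k}$ is then a nonzero polynomial in the free coefficients, since its monomials all have positive coefficients. The zero sets of these countably many polynomials form a null set. ∎

### E Proof of Theorem 3.2

Order the variables so that $A$ is unit lower triangular. If shocks $j<i$ are both static, then $v=Ae_j+Ae_i$ is a substitute for $j$. It therefore remains only to prove the equivalence.

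**Sufficiency.** Suppose there is no substitute, so at most one shock is static. Take an equivalent model. Lemma 3.1(ii), applied in both directions, matches the nonconstant columns of $\Psi$ and $\tilde\Psi$ bijectively up to scale. If no shock is static, Lemma A.4 gives $\tilde\Phi=\Phi$.

Otherwise let $j$ be the static shock. Then $\tilde\Psi$ has exactly one constant column, say $\tilde\psi_k=v$. Row $k$ of $\tilde\Phi$ annihilates the other columns of $\tilde\Psi$, and hence every $\psi_i$ with $i\ne j$. Therefore

$$e_k^\top\tilde\Phi=c(\zeta)\,e_j^\top\Phi,\qquad\text{where }c(\zeta)=e_k^\top\tilde\Phi(\zeta)Ae_j .$$

Multiplying by $v$ gives $1=c(\zeta)\cdot e_j^\top\Phi(\zeta)v$. Both factors are polynomials, so both are constant. Thus $e_j^\top B_\tau v=0$ for all $\tau$.

The matrix $A$ with column $j$ replaced by $v$ equals $\tilde\Psi(0)$ up to the order and scale of its columns. So $v$ also satisfies condition 3 in the definition of a substitute. As there is no substitute, $v$ is a multiple of $Ae_j$. Now all columns match, and Lemma A.4 applies.

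**Necessity.** Let $v$ be a substitute for $j$, and let $G$ be $\Psi$ with column $j$ replaced by $v$. The matrix $K=\Phi G$ is the identity with column $j$ replaced by $\Phi v$. Its determinant $e_j^\top\Phi v$ is constant by condition 2 and nonzero by condition 3. Hence $G^{-1}=K^{-1}\Phi$ is a polynomial whose determinant is a nonzero multiple of $\det\Phi$.

By condition 3, we can permute and rescale the columns of $G$ to obtain $\tilde\Psi$ with $\tilde\Psi(0)$ unit lower triangular in some ordering of the variables. Then $\tilde\Phi=\tilde\Psi^{-1}$ satisfies $\mathcal A_2$. It differs from $\Phi$, because no column of $G$ is a multiple of $\psi_j=Ae_j$.

Let $\xi$ be an independent copy of $\epsilon_j$. Permute and rescale the shocks $\xi$ and $\epsilon_i$, $i\ne j$, so that $\tilde y=\sum_{i\ne j}\psi_i(S)\epsilon_i+v\xi$. With the i.i.d. noises $\eta_t=v\xi_t$ and $\tilde\eta_t=Ae_j\epsilon_{jt}$, both models satisfy $\mathcal A_1$, and $y+\eta=\tilde y+\tilde\eta$. ∎

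### F Proof of Theorem 4.1

Put $D=mL$ and $b_{is}(\vartheta)=\sum_{N=q+1}^{q+L}\vartheta_N^\top\psi_{i,N-s}$. For every $F$, the residual block involves the noise only at times $t\le0$, and the future block only at times $t>q$. These two noise contributions are independent.

**The contrast vanishes at $\Phi$.** Here $w=\epsilon+\Phi(S)\eta$. Index the coordinates of $\theta$ by $c=(i,s)$, and let $\varphi_c$ be the characteristic function of $\epsilon_{is}$. Then

$$\chi_\Phi(\theta,\vartheta)=g(\theta)\,h(\vartheta)\prod_c\varphi_c(\theta_c+b_c),$$

where $g$ collects the past noise, $h$ collects the future noise and the remaining shocks, and $g(0)=h(0)=1$. Both products in (2) equal

$$g(\theta)\,h(\vartheta)^M\prod_cg(\theta^{(c)})\,\varphi_c(\theta_c)\,\varphi_c(\theta_c+b_c)\,\varphi_c(b_c)^{M-1}.$$

So $J(\Phi)=0$.

**There is no other zero.** Suppose $J(F)=0$. The integrand is continuous, so it vanishes on the domain of integration. Near the origin define

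$$\Lambda(\theta,\vartheta)=\log\frac{\chi_F(\theta,\vartheta)}{\chi_F(\theta,0)\,\chi_F(0,\vartheta)} .$$

Vanishing of the integrand gives $\Lambda(\theta,\vartheta)=\sum_c\Lambda(\theta^{(c)},\vartheta)$ there.

Let $d=\det\Phi$ and $p_i=dF\psi_i=F\operatorname{adj}(\Phi)e_i$. These polynomials have degree at most $D$, and the vectors $p_i(0)=F(0)Ae_i$ are linearly independent. Substitute $\theta_{(l,s)}=\langle de_l,s\rangle(\lambda)$. By (3), the residual block then enters through $\sum_{t\in\mathcal W}\lambda_t^\top(d(S)w)_t$, whose signal part is $\sum_{i,s}\langle p_i,s\rangle(\lambda)\epsilon_{is}$. The noise cancels from $\Lambda$. So for small $\lambda,\vartheta$ and suitable functions $g_{ls}$,

$$\sum_{i,\,s\in\mathcal T}Q_i\big(\langle p_i,s\rangle(\lambda),\,b_{is}(\vartheta)\big)=\sum_{l,\,s\in\mathcal T}g_{ls}\big(\langle de_l,s\rangle(\lambda),\,\vartheta\big).$$

Suppose that some $p_j$ is not a constant multiple of any $de_l$. By Lemma A.1, the form $a_*=\langle p_j,-D\rangle$ is not a multiple of any other form in this identity. Lemma A.2 with $E=0$ gives, for some $k$,

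$$\Delta_{t_1}\cdots\Delta_{t_{k+2}}\Delta_b\,\kappa_j(a)=0,\qquad b=b_{j,-D}(\vartheta),$$

for all small $a$, $t_l$ and $\vartheta$.

The linear form $b_{j,-D}$ is nonzero. Otherwise $L$ consecutive coefficients of $\psi_j$ would vanish, and the recursion $\psi_{j,n}=A\sum_\tau B_\tau\psi_{j,n-\tau}$, valid for $n\ge1$, would make $\psi_j$ a polynomial. So $b$ ranges over an interval around $0$. By Lemma A.3, $\kappa_j$ is a polynomial near $0$, contradicting non-Gaussianity.

Thus every $F\psi_j$ is a constant multiple of a unit vector. Equivalently, every $\psi_j$ is a constant multiple of a column of $F^{-1}$, and Lemma A.4 gives $F=\Phi$.

**Consistency.** The pair $(\epsilon,\eta)$ is stationary and $q$-dependent, hence ergodic, and so is its factor $x$. Almost surely, the empirical law of the block $(x_{-3D-L},\dots,x_{q+L})$ converges weakly to its true law. Its characteristic function therefore converges uniformly on compact sets.

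Each value of $\chi_F$ in (2) is a value of this block's characteristic function, at a frequency depending continuously on $(F,\theta,\vartheta)$. These frequencies lie in a compact set when $F\in\Theta$. Hence $J$ and $J_n$ are continuous, and $\sup_\Theta|J_n-J|\to0$ almost surely. Since $J(\Phi)=0$,

$$J(\hat\Phi_n)\le2\sup_\Theta|J_n-J|\longrightarrow0 .$$

Every limit point of $\hat\Phi_n$ in the compact set $\Theta$ is thus a zero of $J$, and so equals $\Phi$. ∎
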